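# An $\tilde O(n/\varepsilon)$-time Approximation Scheme for the Capacitated Subtree of a Tree Problem with Nonnegative Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacitated subtree of a tree problem (CSTP), or tree knapsack problem, asks for a most profitable rooted subtree whose demand is at most a capacity $H$. For nonnegative profits, we give a deterministic algorithm that respects the capacity and attains $1-\varepsilon$ times the optimal profit in $\tilde O(n/\varepsilon)$ time. Here $n$ is the number of nodes, and $\tilde O$ hides factors polylogarithmic in $n$ and in the largest input number. Under the Strong Exponential Time Hypothesis, neither the exponent of $n$ nor that of $1/\varepsilon$ can be lowered.

The result follows from a new way to compress the tables of a dynamic program, in which the error does not accumulate from stage to stage. The same method gives an $\tilde O(m/\varepsilon)$-time approximation scheme for restricted shortest paths in acyclic networks with $m$ arcs. It also finds, in $\tilde O(n^2/\varepsilon)$ time, a local access network design that costs at most the optimum and loads no concentrator beyond $(1+\varepsilon)H$.

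## 1. Introduction

Let $T$ be a rooted tree with a profit and a demand at each node, and let a concentrator of capacity $H$ stand at the root. CSTP asks which rooted subtree the concentrator should serve. It is the basic subproblem of Local Access Telecommunication Network (LATN) design, and it contains the 0-1 knapsack problem.

Johnson and Niemi [14] solved CSTP in $O(nC^*)$ time, where $C^*$ is the optimal profit. Cho [9] and Cho and Shaw [10] gave the depth-first algorithm, which takes $O(nH)$ time and leads to an $O(n^2H)$ algorithm for LATN design. The merit of these methods is that they are *linear* in the size of the numbers; Kumabe et al. [16] extend this property to other constraints. Their weakness, as Cho notes of his experiments, is that the time grows in proportion to $H$. One would like to keep the linear dependence and replace $H$ by the desired precision $1/\varepsilon$.

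Rounding does not achieve this. A solution may contain $n$ nodes, each contributing an error, and the resulting scheme takes $\tilde O(n^2/\varepsilon)$ time [14]. Merging rounded tables, as in fast schemes for the 0-1 knapsack problem [7, 8], needs $(\min,+)$ convolutions of length about $1/\varepsilon$. These can now be computed in truly subquadratic time [3], but no near-linear algorithm is known.

The same obstacle appears in the restricted shortest path problem, which minimizes the length of a path subject to a bound on its weight. With $n$ nodes and $m$ arcs, the classical schemes [11, 13, 17] take $\tilde O(mn/\varepsilon)$ time. Ashvinkumar, Bernstein and Karczmarz [5] obtained $\tilde O(n^2/\varepsilon)$ for acyclic networks. Ashvinkumar [4] recently gave an approximation algorithm for general digraphs that is near-linear in the size of the graph for fixed $\varepsilon$. We know of no earlier bound that is near-linear in both the size and $1/\varepsilon$, for acyclic networks or for CSTP.

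In this paper we prove such bounds. All data are integers and all algorithms are deterministic.

1. Restricted shortest paths in acyclic networks with nonnegative data can be approximated within $1+\varepsilon$, with the weight bound met exactly, in $\tilde O(m/\varepsilon)$ time.
2. CSTP with nonnegative profits can be approximated within $1-\varepsilon$ in $\tilde O(n/\varepsilon)$ time. For profits of either sign, the same time suffices to reach at least the optimal profit with demand at most $(1+\varepsilon)H$.
3. A LATN design of at most the optimal cost, with loads at most $(1+\varepsilon)H$, can be found in $\tilde O(n^2/\varepsilon)$ time.
4. Under the Strong Exponential Time Hypothesis (SETH), both exponents in item 2 are optimal.

For small $\varepsilon$, items 2 and 3 recover the exact bounds above up to polylogarithmic factors.

Our tables are piecewise linear lower bounds on the true value functions. Each point of a table has an error allowance that depends only on the *shape* of the table near that point. The allowance is bounded, is invariant under translation, and cannot decrease when the table is lowered elsewhere. We simplify a table only when the gain in allowance pays for the new error, and we show that a table admitting no such simplification is short.

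Some ingredients are borrowed. Piecewise linear value functions occur in approximation schemes for convex dynamic programs [12]. Using a fixed set of directions to make approximations mergeable is familiar from geometric summaries [2]. Our condition (I2) adapts the device of Kellerer et al. [15], see also [6], of keeping a nearby solution on each side of a discarded subset sum. Item 4 is a short consequence of a theorem of Abboud et al. [1].

Section 2 formulates the problem, and Section 3 gives the algorithm. Section 4 proves its correctness and complexity. Section 5 derives items 1–3. Section 6 contains an example and the lower bound, and Section 7 concludes.

## 2. Problem Description

Number the nodes of $T$ as $0,\dots,n$ in depth-first order. Node $j$ has profit $c_j$, demand $d_j\ge0$ and, if $j\neq0$, parent $p_j$. Let $T(j)$ be the complete subtree rooted at $j$, and let $last(j)$ be its largest node. CSTP is

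$$\max\Big\{\sum_j c_jx_j\ \Big|\ x_{p_j}\ge x_j\ (j\ne0),\quad \sum_j d_jx_j\le H,\quad x_j\in\{0,1\}\Big\}.$$

The recursions of [9, 14] can be read as path computations. The *depth-first network* has nodes $0,\dots,n+1$. For each $j\le n$ it has a *serve arc* from $j$ to $j+1$ and a *skip arc* from $j$ to $last(j)+1$. Paths from $0$ to $n+1$ correspond bijectively to rooted subtrees, including the empty one: the subtree consists of the nodes whose serve arcs are used.

We therefore study the following problem. An acyclic network has $m$ arcs and a source $s$ from which every node is reachable. Arc $e$ has an integer *length* $\ell_e$ and an integer *weight* $w_e\ge0$, and no path weighs more than $W$. Put

$$\mathrm{OPT}_v(x)=\min\{w(P)\mid P\text{ is a path from }s\text{ to }v,\ \ell(P)\le x\},$$

with $\min\emptyset=\infty$. We are given integers $X\ge1$ and $0\le\Delta\le X$, and one of two cases holds.

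- **Case (+).** All lengths are nonnegative. The *window* is $I=[0,X]$, and the integers $x\le X$ are called *live*.
- **Case (−).** All lengths are nonpositive. The window is $I=[-X,0]$, and the integers $x\ge-X$ are live.

The task is to compute nonincreasing functions $\omega_v$ such that

$$\mathrm{OPT}_v(x+\Delta)\le\omega_v(x)\le\mathrm{OPT}_v(x)\qquad\text{for all }v\text{ and all }x\in I.\tag{2.1}$$

Let $L=\log_2(2+m+X+W+\max_e|\ell_e|)$. We count arithmetic operations on $O(L)$-bit integers. All intervals below are intervals of integers, and $0<\varepsilon\le1$.

## 3. Dynamic Programming Algorithm

Put $S=mX(X+1)+1$. Let $D$ be least such that $\Lambda=2^D\ge S(W+1)$, so that $D=O(L)$. Put

$$U=\lfloor\Delta/(3D+5)\rfloor.$$

If $U=0$, we compute $\mathrm{OPT}_v$ on $I$ exactly by the usual recursion, in $O(mX)=O(mLX/(\Delta+1))$ time. From now on $U\ge1$. Divide $I$ into *blocks*: closed intervals of length $U$, except possibly a shorter last one, with consecutive blocks sharing an endpoint.

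**Tables.** A *table* is a function $g:\mathbb Z\to\mathbb Z$ whose slopes

$$\sigma(x)=g(x)-g(x-1)$$

all lie in $[-\Lambda,0]$. We store it as a list of linear pieces. A point $z$ is a *corner* if $\sigma(z)<\sigma(z+1)$. A table is concave on any interval that has no corner in its interior.

**Ranks.** For $0\le k\le D$, a *cell of level $k$* is an interval $[\beta-2^{D-k},\beta)\subseteq[-\Lambda,0)$ with $\beta$ a multiple of $2^{D-k}$. For a corner $z$, let $\beta_k(z)$ be the upper end $\beta$ of the level-$k$ cell containing $\sigma(z)$. Define the *arm*

$$A_k(z)=\max\{t\in[0,U]\mid g(z+j)\le g(z)+\beta_k(z)\,j\ \text{ for all }0\le j\le t\}.$$

Both $\beta_k(z)$ and $A_k(z)$ are nonincreasing in $k$. Also $A_0(z)=U$, because $\beta_0(z)=0$.

The *rank* $\kappa(z)$ is the least $k$ with $A_k(z)<U$. If there is none, we put $\kappa(z)=D+1$ and call $z$ *flat*. A flat corner satisfies $\sigma(z+1)=\sigma(z)+1$.

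For an integer $\mu\in[-\Lambda,-1]$, let $\nu(\mu)$ be the exponent of 2 in $\mu$, and put $\nu(0)=D+1$. Between two integers with the same value of $\nu$ lies one with a larger value. So $\nu$ has a unique maximizer on each subinterval of $[-\Lambda,0]$.

We simplify a table inside a block by three rules.

**Rule 1 (Bridge).** Let $a<b$ be consecutive corners in the block with $\sigma(a+1)\ge\sigma(b)+2$. Put $\lambda=\lfloor(g(b)-g(a))/(b-a)\rfloor$, and replace $g$ on $[a,b]$ by

$$\min\{g(a)+(\lambda+1)(x-a),\ \ g(b)-\lambda(b-x)\}.$$

Suppose that Rule 1 does not apply, and let $b_1<\dots<b_t$ be the corners in the block. Concavity between corners, together with $\sigma(b_i+1)>\sigma(b_i)$, gives

$$\sigma(b_1)\le\dots\le\sigma(b_t),\qquad \sigma(x)\in\{\sigma(b_{i+1}),\,\sigma(b_{i+1})+1\}\ \text{ for }b_i<x\le b_{i+1}.\tag{3.1}$$

**Rule 2 (Sharpen).** Suppose that Rule 1 does not apply. Let $a$ and $b$ be the first and last of five consecutive corners in the block, and put $k=\min\{\kappa(b),D\}$. If $\sigma(a)$ and $\sigma(b)$ lie in the same level-$k$ cell $[\alpha,\beta)$, replace $g$ on $[a,b]$ by

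$$\max\{g(a)+\alpha(x-a),\ \ g(b)-\beta(b-x)\}.$$

**Rule 3 (Trim$(p,q)$).** Let $g$ be concave on a subinterval $[p,q]$ of the block. If $q-p\le2$, stop. Otherwise let $\mu$ maximize $\nu$ on $[\sigma(q),\sigma(p+1)]$. Let $h$ be the lowest line of slope $\mu$ with $h(p)\ge g(p)$ and $h(q-1)\ge g(q-1)$. Replace $g$ by $\min\{g,h\}$ on $[p,q-1]$, and continue as follows.

- If $h(p)=g(p)$, apply Trim to the part of $[p,q]$ where the new slopes are less than $\mu$.
- Otherwise, apply Trim to the part where the new slopes exceed $\mu$.

The algorithm also *cuts* a table outside the window. In case (+), cutting sets $g(x)=g(X)-\Lambda(x-X)$ for $x>X$. In case (−), it sets $g(x)=g(-X)$ for $x<-X$. Cutting lowers the table and changes no live value.

**Algorithm 1. Compressed_Tables**

```
g_s(x) := Λ·max{0, −x};
for each node v ≠ s, in topological order, do
  for each arc e = (u,v) do
    g(x) := g_u(x − ℓ_e) + S·w_e;
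    if e is not the first arc into v then g := min{g, g_v};
    cut g outside the window;
    for each block [p,q] do
      apply Rules 1 and 2 until neither applies;
      let a, b be the first and last corners in [p,q]
        (a = b = q if there is none);
      Trim(p,a);  Trim(b,q);
    g_v := g;
```

The output is $\omega_v(x)=\lceil g_v(x)/S\rceil$ if this number is at most $W$, and $\omega_v(x)=\infty$ otherwise.

## 4. Correctness and Complexity of Algorithm 1

Primes denote quantities that belong to a new table $g'$. If $g'\le g$ and $g'(x)=g(x)$, then

$$\sigma'(x)\ge\sigma(x),\qquad\sigma'(x+1)\le\sigma(x+1).\tag{4.1}$$

In particular, lowering a table never creates a corner at a point whose value is unchanged.

**Lemma 1.** *Each rule produces a table $g'\le g$ and changes values only in the interior of its interval. Rules 1 and 3 create no corner, and Rule 2 reduces the number of corners. Trim$(p,q)$ leaves at most $2D+6$ pieces on $[p,q]$.*

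*Proof:* In Rule 1, $g$ is concave on $[a,b]$. Let $a<x\le b$. If $\sigma(x)\ge\lambda+1$, all earlier slopes in the interval are at least $\lambda+1$, so $g(x)$ is on or above the first line. Otherwise all later slopes are at most $\lambda$, so $g(x)$ is on or above the second line. Thus $g'\le g$. The new function is concave on $[a,b]$ and has the old end values, so its slopes lie in $[\sigma(b),\sigma(a+1)]$.

In Rule 2, (3.1) shows that all slopes on $[a,b]$ lie in $[\alpha,\beta]$. Hence $g$ is on or above both lines, and the end values are unchanged. The maximum of two lines has at most two corners on the integers. So $[a,b]$ now contains at most four corners.

In a round of Rule 3, the values at $p$, $q-1$ and $q$ are unchanged. The table stays concave on $[p,q]$, with slopes in the old range. If $h(p)=g(p)$, all new slopes on $[p,q]$ are at most $\mu$. Otherwise $h(q-1)=g(q-1)$, and all new slopes on $[p,q-1]$ are at least $\mu$. In either case at most two pieces lie outside the next interval. The slope range of that interval lies on one side of $\mu$, so its maximum of $\nu$ is smaller. There are therefore at most $D+2$ rounds, and the final interval has at most two pieces. □

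We now define the error allowances. Put $E=2U(D+1)$. For a corner $z$, put

$$\Phi(z)=\begin{cases}2U\kappa(z)+A_{\kappa(z)}(z)&\text{if $z$ is not flat,}\\ E&\text{if $z$ is flat.}\end{cases}$$

Thus $\Phi(z)\le E$. For a point $x$ that is not a corner, put

$$\psi(x)=\max\{\nu(\mu)\mid\sigma(x+1)\le\mu\le\sigma(x)\}.$$

Let $F$ be a nonincreasing function on $\mathbb Z$, and let $\tau\ge0$. We say that $g$ is *$\tau$-certified for $F$ at $x$* if the applicable one of the following conditions holds.

- **(I1)** If $x$ is a corner that is not flat, then $F(x+\Phi(x))\le g(x)+\tau$.
- **(I2)** If $x$ is a flat corner, there are integers $y_1\le x\le y_2$ with $y_2-y_1\le U$ such that
$$F(y_i+E)\le g(x)+\sigma(x)(y_i-x)+\tau\qquad(i=1,2).$$
- **(I3)** If $x$ is not a corner, then $F\big(x+E+U(2+\psi(x))\big)\le g(x)+\tau$.

We say that $g$ is $\tau$-certified if this holds at every live point. Slopes are nonpositive, so using $y_2$ in (I2) shows that every certified corner $b$ satisfies

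$$F(b+E+U)\le g(b)+\tau.\tag{4.2}$$

Since $\psi\le D+1$ and $E+U(D+3)=U(3D+5)\le\Delta$, every certified point satisfies

$$F(x+\Delta)\le g(x)+\tau.\tag{4.3}$$

**Lemma 2.** *Let $g'\le g$ be tables with $g'(x)=g(x)$. If $g$ is $\tau$-certified at $x$, then so is $g'$.*

*Proof:* Suppose that $x$ is not a corner of $g'$. If it was a corner of $g$, then (4.2) implies (I3). Otherwise $\psi'(x)\ge\psi(x)$ by (4.1), and (I3) persists.

Suppose that $x$ is a corner of $g'$. By (4.1) it was a corner of $g$, and $\beta'_k(x)\ge\beta_k(x)$ for all $k$. Since $g'\le g$, we get $A'_k(x)\ge A_k(x)$ for all $k$. Therefore $\kappa'(x)\ge\kappa(x)$ and $\Phi'(x)\ge\Phi(x)$.

If $x$ was not flat, its old inequality gives (I1), or gives (I2) with $y_1=y_2=x$. If $x$ was flat, it remains flat. Then $\sigma(x+1)=\sigma(x)+1$ and (4.1) force $\sigma'(x)=\sigma(x)$, so the old $y_1,y_2$ still serve. □

**Lemma 3.** *Let $g$ be $\tau$-certified. Rules 1 and 3 produce a $\tau$-certified table. Rule 2 produces a $(\tau+U)$-certified table.*

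*Proof:* By Lemma 2, only points whose values change need attention.

*Rule 3.* Consider a round in which the value at $x$ changes. Then $\sigma(q-1)<\mu$. Otherwise $g(y)-\mu y$ would be nondecreasing on $[p,q-1]$, and we would have $h\ge g$ there. The point $q-1$ is not a corner, and its slope interval lies in $[\sigma(q),\sigma(p+1)]$ and omits $\mu$. Hence $\psi(q-1)\le\nu(\mu)-1$.

On the other hand, $g'(x)=h(x)$ and $g'(x\pm1)\le h(x\pm1)$. So $x$ is not a corner of $g'$, and $\psi'(x)\ge\nu(\mu)$. Since $x+U\ge q-1$,

$$F\big(x+E+U(2+\psi'(x))\big)\le F\big(q-1+E+U(2+\psi(q-1))\big)\le g(q-1)+\tau.$$

Finally $g(q-1)\le h(q-1)\le h(x)=g'(x)$, which gives (I3).

*Rules 1 and 2, at a point $x\in(a,b)$ that is not a corner of $g'$.* We have $x+U\ge b$ and $g'(x)\ge g(b)$. By (4.2),

$$F(x+E+2U)\le F(b+E+U)\le g'(x)+\tau.$$

This gives (I3) and finishes Rule 1.

*Rule 2, at a corner $z\in(a,b)$ of $g'$.* The slope $\sigma'(z)$ lies in $[\alpha,\beta)$. So $\beta'_j(z)=\beta_j(b)\ge\beta$ for $j\le k$. All slopes of $g'$ on $[z,b]$ are at most $\beta$, and $g'=g$ from $b$ onward. Hence

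$$A'_j(z)\ge\min\{U,\ (b-z)+A_j(b)\}\qquad(j\le k).\tag{4.4}$$

Case 1. The corner $b$ is not flat, so $k=\kappa(b)$. By (4.4), $\kappa'(z)\ge k$. If $\kappa'(z)=k$, then (4.4) gives $A'_k(z)\ge(b-z)+A_k(b)$. If $\kappa'(z)>k$, then $\Phi'(z)\ge2Uk+2U$, while $(b-z)+A_k(b)\le2U$. Either way,

$$z+\Phi'(z)\ge b+\Phi(b).\tag{4.5}$$

Therefore $F(z+\Phi'(z))\le g(b)+\tau\le g'(z)+\tau$. This is (I1), or it is (I2) with $y_1=y_2=z$.

Case 2. The corner $b$ is flat. Then $k=D$, $\beta=\alpha+1$ and $\sigma(a)=\sigma(b)=\sigma'(z)=\alpha$. By (4.4), $z$ is flat. The corner $a$ was flat too, because the slopes of $g$ on $[a,b]$ are at most $\beta$.

Let $a_1\le a\le a_2$ and $b_1\le b\le b_2$ be the integers that (I2) supplies for $a$ and $b$. Among these four, let $y_1$ be the largest that is at most $z$, and let $y_2$ be the smallest that is at least $z$. The interval $[y_1,y_2]$ lies in $[a_1,a_2]$ if $z\le a_2$, in $[b_1,b_2]$ if $z\ge b_1$, and in $[a,b]$ otherwise. So $y_2-y_1\le U$.

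The function $g'(x)-\alpha x$ varies by at most $U$ on $[a,b]$. Thus the line of slope $\alpha$ through $(z,g'(z))$ is within vertical distance $U$ of the parallel lines through $(a,g(a))$ and $(b,g(b))$. The old inequalities at $y_1$ and $y_2$ now give (I2) at $z$, with $\tau+U$ in place of $\tau$. □

**Theorem 1.** *Algorithm 1 terminates, and its output satisfies (2.1).*

*Proof:* Call the gap between consecutive corners of a block *loose* if Rule 1 applies to it. An application of Rule 1 or 2 either removes a corner, or keeps all corners and reduces the number of loose gaps. So the algorithm terminates.

Translation along an arc adds the arc's length and scaled weight, and every other step lowers the table. By induction, $g_v(x)\le S\,w(P)$ for every path $P$ from $s$ to $v$ with $\ell(P)\le x$. This gives the right inequality of (2.1).

For the left inequality, put $F_v(x)=\min\{\Lambda,\ S\cdot\mathrm{OPT}_v(x)\}$. Since $F_s\le g_s$, the table $g_s$ is $0$-certified for $F_s$. For an arc $e=(u,v)$,

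$$F_v(x)\le F_u(x-\ell_e)+Sw_e.$$

Corners, arms and allowances are invariant under translation. Moreover, $x-\ell_e$ is live whenever $x$ is. So translating a table that is $\tau$-certified for $F_u$ gives one that is $\tau$-certified for $F_v$.

Cutting preserves certification by Lemma 2. So does taking the minimum of two certified tables: at each point, apply Lemma 2 to the table that attains the minimum.

The window contains at most $X+1$ corners, so Rule 2 is applied at most $X+1$ times per arc. By Lemma 3, every $g_v$ is $\tau$-certified for $F_v$ with

$$\tau=mU(X+1)<S.$$

Suppose that $\omega_v(x)$ is finite. Then (4.3) gives

$$F_v(x+\Delta)<S(\omega_v(x)+1)\le\Lambda.$$

Hence $F_v(x+\Delta)=S\cdot\mathrm{OPT}_v(x+\Delta)$. By integrality, $\mathrm{OPT}_v(x+\Delta)\le\omega_v(x)$. □

It remains to show that the tables are short.

**Lemma 4.** *If neither Rule 1 nor Rule 2 applies in a block, the block contains at most $16D(2+\log_2U)$ corners.*

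*Proof:* Fix $k\in[1,D]$, and call a corner $b$ of the block a *$k$-corner* if $\min\{\kappa(b),D\}=k$. By (3.1), the corners $b$ with $\sigma(b)$ in a given level-$k$ cell are consecutive. Only the first four of them can be $k$-corners, since otherwise Rule 2 would apply. So each cell of level $k-1$ accounts for at most eight $k$-corners.

List in increasing order the cells of level $k-1$ that account for some $k$-corner. Choose one $k$-corner from the first of these cells, one from the third, and so on. Call them $z_1<\dots<z_r$. There are at most $16r$ $k$-corners in all.

Let $\theta$ be the width of a cell of level $k-1$. Fix $j<r$ and put $\beta=\beta_{k-1}(z_j)$. Then $\sigma(z_j)\ge\beta-\theta$ and $\sigma(z_{j+1})\ge\beta+\theta$. By (3.1), the slopes are at least $\beta-\theta$ on $[z_j,z_{j+1}]$, and at least $\beta+\theta$ on $[z_{j+1},z_r]$.

Since $\kappa(z_j)\ge k$, we have $A_{k-1}(z_j)=U\ge z_r-z_j$. Consequently

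$$0\ge g(z_r)-g(z_j)-\beta(z_r-z_j)\ge-\theta(z_{j+1}-z_j)+\theta(z_r-z_{j+1}).$$

Thus $z_r-z_j\ge2(z_r-z_{j+1})$. If $r\ge2$, then $z_r-z_{r-1}\ge1$ and $z_r-z_1\le U$ give $2^{r-2}\le U$. So $r\le2+\log_2U$ in all cases. Summing over $k$ proves the lemma. □

**Theorem 2.** *Problem (2.1) can be solved in $O\big(mL^7\,(1+X/(\Delta+1))\big)$ time. Given $v$ and $x\in I$ with $\omega_v(x)<\infty$, a path from $s$ to $v$ of length at most $x+\Delta$ and weight at most $\omega_v(x)$ can be found within the same bound.*

*Proof:* The case $U=0$ is the usual exact recursion, so assume $U\ge1$.

By (3.1) and Lemmas 1 and 4, a processed block has $O(L^2)$ pieces. Work in other blocks does not change it. Each stored table is linear on either side of the window, so it has $O(L^2)$ pieces on *every* interval of length $U$. This remains true after translating a stored table and taking its minimum with another one. Hence each block has $O(L^2)$ pieces when its processing begins.

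An application of Rule 1 or 2 that removes a corner creates $O(1)$ loose gaps. Every other application removes a loose gap. So there are $O(L^2)$ applications per block, and each adds $O(1)$ pieces.

The rank of a corner $z$ is determined by

$$\max_{1\le j\le U}\frac{g(z+j)-g(z)}{j}.$$

This maximum is attained at a breakpoint or at $j=U$, so a rank costs $O(L^2)$ time. Finding an applicable rule costs $O(L^4)$, and a whole block, including trimming, costs $O(L^6)$. There are $O(LX/\Delta)$ blocks per arc. All numbers have $O(L)$ bits.

To recover a path, store the intermediate tables, together with the integers $y_1,y_2$ chosen in Lemmas 2 and 3. In the proofs above, each inequality of the form $F(y)\le B$ was deduced from a *single* earlier inequality $F(y_0)\le B_0$. Either $y\ge y_0$ and $B\ge B_0$ at the same node, or $y=y_0+\ell_e$ and $B=B_0+Sw_e$ across an arc $e$.

Follow these deductions backward from (4.3). The right sides stay below $\Lambda$, so we end at the source with $y_0\ge0$ and $B_0\ge0$. The arcs encountered form a path $P$ with $\ell(P)\le x+\Delta$ and $S\,w(P)\le g_v(x)+\tau$. Hence $w(P)\le\omega_v(x)$. Each step of the algorithm is revisited at most once. □

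## 5. The Capacitated Subtree and LATN Design Problems

**Theorem 3.** *The following tasks can be performed deterministically.*

*(a) In an acyclic network with nonnegative integer lengths and weights, suppose that some $s$–$t$ path has weight at most $H$. Find such a path whose length is at most $1+\varepsilon$ times the least possible, in $\tilde O(m/\varepsilon)$ time.*

*(b) For CSTP with nonnegative profits, find a feasible subtree of profit at least $(1-\varepsilon)C^*$, in $\tilde O(n/\varepsilon)$ time.*

*(c) For CSTP with arbitrary integer profits, find a rooted subtree of profit at least $C^*$ and demand at most $(1+\varepsilon)H$, in $\tilde O(n/\varepsilon)$ time.*

*Proof:* (a) Try $X=1,2,4,\dots$, up to the first power of two that is at least the sum of all lengths. Put $\Delta=\lfloor\varepsilon X/2\rfloor$. In each run, find by binary search the least $x\in I$ with $\omega_t(x)\le H$, if there is one, and recover its path. Return the shortest path found. Every run takes $\tilde O(m/\varepsilon)$ time, and every recovered path has weight at most $H$.

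Let $\ell^*$ be the optimal length. Some run has $\ell^*\le X\le\max\{1,2\ell^*\}$. In that run $\Delta\le\varepsilon\ell^*$ and $\omega_t(\ell^*)\le H$. Its path therefore has length at most $(1+\varepsilon)\ell^*$.

(b) In the depth-first network, give the serve arc of $j$ length $-c_j$ and weight $d_j$. Give skip arcs length and weight zero. Proceed as in (a), now in case (−), using the sum of all profits to bound $X$. Some run has $C^*\le X\le\max\{1,2C^*\}$. In that run $\omega_{n+1}(-C^*)\le H$, so we obtain profit at least $C^*-\Delta\ge(1-\varepsilon)C^*$.

(c) Let $K=\max_j|c_j|$. Give the serve arc of $j$ length $d_j$ and weight $K-c_j$. Give its skip arc length $0$ and weight $K|T(j)|$. The weight of a complete path is $K(n+1)$ minus the profit of its subtree. Apply Theorem 2 with $X=\max\{1,H\}$, $\Delta=\lfloor\varepsilon H\rfloor$ and $x=H$. □

In the *LATN design problem*, the nodes of $T$ are partitioned into connected parts, and each part selects one of its nodes as its concentrator. The *load* of a part is its total demand, and it may not exceed $H\ge1$. A part $Y$ with concentrator $i$ costs $f_i+\sum_{j\in Y}a_{ij}$, where $f_i$ and $a_{ij}$ are nonnegative integers. We minimize the total cost, assuming $d_j\le H$ for all $j$. The input contains $\Theta(n^2)$ numbers.

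**Theorem 4.** *A LATN design whose loads are at most $(1+\varepsilon)H$, and whose cost is at most the optimum for capacity $H$, can be found in $\tilde O(n^2/\varepsilon)$ time.*

*Proof:* We share work among nested subproblems as in [9, Section 5]. Let $z(k)$ be the optimal cost for $T(k)$. Then

$$z(k)=\min_{i,Y}\Big\{f_i+\sum_{j\in Y}a_{ij}+\sum_{u\notin Y,\ p_u\in Y}z(u)\Big\},\tag{5.1}$$

where $Y\subseteq T(k)$ is connected, contains $i$ and $k$, and has load at most $H$.

For each $i$, list the nodes of $T$ as follows. First list $T(i)$ in depth-first order. Then list $p_i$ and the subtrees of its other children, each in depth-first order, and continue in this way to the root. For every $k$ on the path from $i$ to the root, $T(k)$ is a prefix of the list.

Form a network $G_i$ on the positions of this list, with one extra final position. Each node $j$ has a serve arc to the next position, of length $d_j$ and weight $a_{ij}$. Each node $j$ off the path from $i$ to the root also has an arc that skips $T(j)$. This arc has length $0$ and weight $\hat z(j)$, defined below. Paths from the first position to the position just after $T(k)$ correspond to the connected sets $Y\subseteq T(k)$ that contain $i$ and $k$.

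Run Algorithm 1 on all the $G_i$, with $X=H$ and $\Delta=\lfloor\varepsilon H\rfloor$, interleaved as follows. Take the nodes $k$ in postorder. For each $i\in T(k)$, advance the computation on $G_i$ to the position just after $T(k)$. This needs $\hat z(j)$ only for proper descendants $j$ of $k$. Let $\hat z(k)$ be the minimum, over $i\in T(k)$, of $f_i$ plus the value $\omega(H)$ at that position.

By (2.1), (5.1) and induction, $\hat z(k)\le z(k)$. Likewise, $T(k)$ has a design of cost at most $\hat z(k)$ whose loads are at most $H+\Delta$. Since $z(j)$ is at most the cost of making every node of $T(j)$ a concentrator, we may fix $W=\sum_if_i+\sum_{i,j}a_{ij}$ in advance.

The networks have $O(n^2)$ arcs in total. Recovering the design takes one path for each of at most $n+1$ parts. Theorem 2 gives the time bound. □

## 6. Example and Lower Bound

We first illustrate Rules 1 and 2. Let $\Lambda=16$ and $U=8$. Consider a table whose slopes are $-16$ for $x\le0$ and $0$ for $x>8$. Its slopes at $x=1,\dots,8$ change as follows.

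| $x$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Initially | −15 | −14 | −11 | −15 | −12 | −10 | −10 | −10 |
| After Rule 1 on $[2,4]$ | −15 | −14 | −13 | −13 | −12 | −10 | −10 | −10 |
| After Rule 2 on $[0,5]$ | −16 | −16 | −16 | −11 | −8 | −10 | −10 | −10 |

After Rule 1, the points $0,1,2,4,5$ are consecutive corners. The corner $5$ has rank 1 and arm $A_1(5)=3$, so $\Phi(5)=19$. Rule 2 applies with the cell $[-16,-8)$ and creates corners at $3$ and $4$. Their allowances are $22$ and $20$. Each has gained at least its distance from $5$, as (4.5) requires.

For the lower bound we use the Direct-OR Theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Assuming SETH, for all $\gamma,\eta>0$ there is a constant $\delta$ such that the following problem has no $O(N^{1+\gamma-\eta})$-time algorithm. We are given $N$ instances of Subset Sum, each with target $O(N^\gamma)$ and at most $\delta\log N$ numbers, and must decide whether at least one is solvable. They apply this theorem to paths, and it applies as readily to trees.

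**Theorem 5.** *Assume SETH, and let $a,b\ge0$ be constants with $\min\{a,b\}<1$. No algorithm approximates CSTP with nonnegative profits within $1-\varepsilon$ in $\tilde O(n^a\varepsilon^{-b})$ time for all $\varepsilon$.*

*Proof:* Choose $\gamma>0$ with $a+b\gamma<1+\gamma$. A small $\gamma$ works if $a<1$, and a large one works if $b<1$. Fix a positive $\eta$ smaller than the difference.

Let the Subset Sum targets be $t_1,\dots,t_N\le t=O(N^\gamma)$, and discard any number that exceeds its target. Put $H=3t$. Give the root demand zero and $N$ children, where child $i$ has demand $3t-t_i$. Attach the numbers of instance $i$ to child $i$, as leaves with those demands. Let every profit equal the corresponding demand.

Any two children of the root have total demand at least $4t$. So $C^*=H$ exactly when some instance is solvable. An approximation with $\varepsilon=1/(H+1)$ decides whether $C^*=H$. Since $n=O(N\log N)$, this would take $\tilde O(N^{a+b\gamma})=O(N^{1+\gamma-\eta})$ time, a contradiction. □

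## 7. Conclusions

The capacity in the running time of depth-first dynamic programming can be replaced by $1/\varepsilon$, at a polylogarithmic cost. For CSTP with nonnegative profits, this gives an approximation scheme whose exponents in $n$ and $1/\varepsilon$ are both optimal under SETH. The compression uses only translations and pointwise minima, so it applies to restricted shortest paths in any acyclic network.

The method has three limitations. It relies on a topological order, so it does not give $\tilde O(m/\varepsilon)$ time in networks with cycles. It is not strongly polynomial. Finally, we have not optimized the factor $L^7$ or run experiments, and we make no claim about practical speed.
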